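\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hfill$\blacksquare$\par\medskip}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Lavg}{L_{\rm avg}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Gavg}{G_{\rm avg}}
\newcommand{\Gmax}{G_{\max}}

\begin{document}

\title{A Tradeoff Between Parity Bits and Worst-Case Candidates for Coded Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Chang and Chang proposed a stitching algorithm for coded compressed sensing whose candidate set always contains the $K$ transmitted codewords and has expected size $O(K)$. We ask how many parity bits are needed if the candidate set must be small for \emph{every} choice of messages. When the users have their own codebooks, a tag of $\log_2K$ bits in each sub-block leaves one candidate per user. We show that any fixed saving over tags, short of the counting limit, raises the optimal worst-case size of the candidate set from $K$ to $\Theta(Kb)$, where $b$ is the payload of a sub-block. For fixed $K$, we also show that the largest saving with at most $L$ candidates per user is $\exp(-\Theta(b/L))$ as $b/L\to\infty$.
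\end{abstract}

\section{Introduction}

In massive machine-type communications, many devices send short packets without asking for a grant. A standard model for this is unsourced multiple access \cite{pol}, and coded compressed sensing (CCS) \cite{acn} is one of its main low-complexity solutions. In CCS, each of the $K$ active users sends its codeword as $n$ sub-blocks in $n$ time slots. The receiver obtains an unordered list of sub-blocks in each slot, and it uses parity bits to stitch them together. The tree code in \cite{acn} does this one slot at a time. Lin, Chang and Chang \cite{lcc} do it along a complete binary tree. Their algorithm returns a \emph{candidate set} that never misses a transmitted codeword, and their parity bits keep its \emph{expected} size below $(1+C)K$ for a chosen constant $C$.

The counting argument in \cite[Proposition 1]{lcc} suggests that stitching costs about $\log_2K$ parity bits per sub-block. That is also the cost of the most naive scheme for coordinated users, in which each user writes its index, or \emph{tag}, into every sub-block. However, a stitching uses each received sub-block exactly once, so there are only $K!$ possibilities per slot. For long codewords and a vanishing error probability, $\frac1K\log_2K!$ parity bits per sub-block are therefore asymptotically enough \cite{cw,lfp}. For large $K$, this is about $1.44$ bits less than a tag.

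In this paper, we ask whether that saving survives when the candidate set must be small \emph{always}, and not only in expectation. This is a zero-error list decoding problem in the sense of Elias \cite{elias}. Three lines of work are close to it. (i) (List recovery) List-recoverable codes were applied to CCS in \cite{arf}. They must handle arbitrary lists of $K$ symbols, and averaging over such lists shows that they cannot save anything over tags. (ii) (Common codebooks) Zero-error list decoding with a common codebook was studied in \cite{dpsv,gu}. The large-alphabet results in \cite{dpsv} concern the leading term of the rate, whereas the saving is an additive constant. (iii) (Unique decoding) For two users, binary symbols and one candidate per user, there are converse bounds that improve on counting \cite{vt,ul,akkn}, most recently for the sum rate \cite{zhang,yu}. We are not aware of an earlier result on how many candidates are needed to beat tags.

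The obstacle turns out to be identical sub-blocks, a difficulty already pointed out in \cite{lcc}. We show that if a scheme beats tags, then its users can be made to send identical sub-blocks in many slots and in many ways. From these coincidences we build one received sequence with many stitchings.

Our contributions are as follows. Here $b$ is the payload of a tagged sub-block, and $n\to\infty$.

\noindent (i) A lower bound of $\Omega(Kb)$ on the worst-case size of the candidate set of any scheme with a fixed saving over tags (Theorem \ref{the:avg}). The constant does not depend on $K$.

\noindent (ii) A matching upper bound of $O(Kb)$ for every saving below the counting limit (Theorem \ref{the:random}). Both (i) and (ii) hold for individual codebooks and for a common codebook.

\noindent (iii) The tradeoff for fewer candidates. For fixed $K$ and at most $L\ll b$ candidates per user, the largest saving is $\exp(-\Theta(b/L))$ (Theorems \ref{the:borrow} and \ref{the:max}).

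\section{The stitching problem}

Suppose that there are $K\ge2$ users and that a sub-block is a symbol in $[Q]=\{1,\ldots,Q\}$, where $Q=Kq$ for an integer $q\ge2$. We measure information in nats and let $b=\ln q$. A \emph{scheme} consists of nonempty codebooks $\cC_1,\ldots,\cC_K\subseteq[Q]^n$. Its \emph{saving} is
\[
g=\frac1{nK}\sum_{i=1}^K\ln|\cC_i|-b ,
\]
so that a sub-block carries $\ln K-g$ nats of parity on average.

A \emph{cell} is a pair of a slot and a symbol. We identify a word with the set of its $n$ cells. When a \emph{tuple} $x=(x_1,\ldots,x_K)\in\prod_i\cC_i$ is sent, the receiver sees the vector $z(x)=\sum_i\mathbf 1_{x_i}$, which counts the users in each of the $nQ$ cells. This is the B-channel of \cite{cw}. Our converse bounds also apply when the multiplicities are hidden, as that can only add candidates.

\begin{definition}
A \emph{stitching} of $z$ is a tuple $x$ with $z(x)=z$. A \emph{candidate} of user $i$ is the $i^{th}$ word of some stitching of $z$. Let $L_i(z)$ be the number of candidates of user $i$, and let
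\[
\Lmax=\max_{z,i}L_i(z),\qquad \Lavg=\max_z\frac1K\sum_{i=1}^KL_i(z).
\]
For $L\ge1$, let $\Gmax(L)$ (resp.\ $\Gavg(L)$) be the limit superior, as $n\to\infty$ with $K$ and $q$ fixed, of the largest saving of a scheme with $\Lmax\le L$ (resp.\ $\Lavg\le L$).
\end{definition}

A receiver that never misses a transmitted codeword must keep every candidate. Thus $K\Lavg$ is the best worst-case size of its candidate set, whatever its running time.

For a common codebook $\cC$, a stitching is a set of $K$ distinct words of $\cC$ that produces $z$, and the saving is $\frac1n\ln|\cC|-b$. Splitting $\cC$ into $K$ nearly equal parts gives a scheme with the same limiting saving and no more candidates. Hence a converse bound for schemes also holds for a common codebook, and a common codebook yields a scheme.

\begin{proposition}\label{prop:count}
Let $g_K=\ln K-\frac1K\ln K!$. Then $g_K<1$ and
\[
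0\le\Gmax(L)\le\Gavg(L)\le g_K+1/q .
\]
\end{proposition}

\bproof
Split $[Q]$ into $K$ \emph{bands} of $q$ symbols, and let user $i$ use all words over the $i^{th}$ band. This is the tag scheme, and it has $g=0$ and $\Lmax=1$. If $\Lavg\le L$, then each $z$ has at most $\prod_iL_i(z)\le L^K$ stitchings. The number of possible vectors $z$ is at most
\begin{equation}\label{eq:outputs}
\binom{Q+K-1}{K}^n\le\Big(\frac{(Q+K)^K}{K!}\Big)^n\le e^{nK(b+g_K+1/q)} .
\end{equation}
This gives the upper bound. Finally, $K!>(K/e)^K$.
\eproof

\section{Stitching with few candidates}

In this section, we give two constructions. Both use standard probabilistic arguments, and we make no claim about their decoding complexity.

\subsection{Random parity checks}

\begin{theorem}\label{the:random}
For all $L\ge1$,
\[
\Gavg(L)\ge g_K-\frac{b+2}{L}.
\]
If the right side is positive, it is achieved by a common codebook with at most $KL$ candidates for every $z$.
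\end{theorem}

\bproof
Let $\delta=(b+2)/L$. By Proposition \ref{prop:count}, we may assume that $\delta<g_K$. Put each word of $[Q]^n$ into $\cC$ independently with probability $(K!)^{-n/K}e^{-\delta n}$. With probability tending to one, the saving is $g_K-\delta+o(1)$.

Suppose that some $z$ has more than $KL$ candidates. Select stitchings of $z$ one by one, each with at least one new word, until more than $KL$ words have appeared. At most $KL+K$ words appear in total. Number them in order of appearance, and record which numbers occur in each stitching. The number of possible records does not depend on $n$.

Fix $z$ and a record. If a stitching has $k$ new words, then they use exactly the $k$ symbols that its old words leave in each slot. There are at most $(k!)^n\le(K!)^{kn/K}$ choices for them. By \eqref{eq:outputs}, the expected number of such selections inside $\cC$ is at most
\[
O(1)\cdot e^{nK(b+3/2)}e^{-\delta nKL}=O(e^{-nK/2}).
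\]
So with probability tending to one, there is no such $z$.
\eproof

\subsection{Borrowed tags}

Theorem \ref{the:random} gives nothing for $L\le b$. In that range, we let a user occasionally borrow the tag of another user. The choice of the slots in which it does so carries the extra information.

\begin{theorem}\label{the:borrow}
For every integer $L\ge1$,
\[
\Gmax(L)\ge\tfrac18\,e^{-b/L}.
\]
\end{theorem}

\bproof
Let $y=\frac12q^{-1/L}$ and $0\le m\le n$. We first find a set $D\subseteq[q]^m$ that has at most $L$ words in any product of $m$ two-element sets. At most $(q^22^L)^m$ sets of $L+1$ words lie in such a product. Keep each word independently with probability $y^m/2$, and delete one word from each of these sets that survives. The expected number of remaining words is at least
\[
q^m\frac{y^m}2-(q^22^L)^m\Big(\frac{y^m}2\Big)^{L+1}\ge\frac{(qy)^m}4 .
\]
Fix a set $D$ of at least this size.

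Form $\lfloor K/2\rfloor$ pairs of users, each with a \emph{guest} and a \emph{host}. Every user other than a guest uses all words over its own band. A guest selects $m$ slots, sends a word of $D$ over the band of its host in these slots, and sends arbitrary symbols of its own band elsewhere.

The selected slots are those in which the band of the guest is empty. In each of them, the band of the host contains at most two symbols. Hence the guest has at most $L$ candidates, and each of them determines the word of the host.

A guest has at least $\frac14q^n\binom nmy^m$ codewords. For the best $m$, this is at least $q^n(1+y)^n/(4n+4)$. Since $y\le\frac12$, the limiting saving is at least $\frac13\ln(1+y)\ge y/4$.
\eproof

\section{Analysis}

In this section, we prove the converse bounds. We repeatedly use two elementary inequalities. For a discrete random variable $Y$ and positive summable weights $w$,
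\begin{equation}\label{eq:gibbs}
H(Y)\le\ex\Big[\ln\frac1{w(Y)}\Big]+\ln\sum_yw(y).
\end{equation}
For $y\ge0$ and $y_0>0$,
\begin{equation}\label{eq:tangent}
y\ln(1/y)\le y\ln(1/y_0)+y_0-y .
\end{equation}

\subsection{Identical sub-blocks}

Call each user either \emph{positive} or \emph{negative}. A \emph{mark} of a tuple consists of a slot, a positive user and a negative user who send the same symbol in that slot. A \emph{marked tuple} is a tuple together with a set of its marks, such that no user occurs in two marks of the same slot. Let $a(v)$ be the number of marks at cell $v$, and let $m=\sum_va(v)$. The \emph{residue} is $u=(u^+,u^-)$, where
\[
u^+=\sum_{i\ {\rm positive}}\mathbf 1_{x_i}-a,\qquad
u^-=\sum_{i\ {\rm negative}}\mathbf 1_{x_i}-a .
\]
Note that $u$ determines $m$, and that $z(x)=u^++u^-+2a$.

For $0<\epsilon\le1$, let $\lambda$ be the law of independent geometric counts on the cells, where a count equals $k$ with probability $(1-\epsilon/q)(\epsilon/q)^k$. Every count vector $a$ with total $m$ satisfies
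\begin{equation}\label{eq:lambda}
\lambda(a)=(\epsilon/q)^m(1-\epsilon/q)^{nQ}\ge(\epsilon/q)^me^{-2\epsilon nK}.
\end{equation}
Thus a mark can always be described with about $\ln(q/\epsilon)$ nats. The next lemma shows that it takes fewer when the residue is known and there are few candidates.

Cancelling identical symbols is the idea behind van Tilborg's bound for uniquely decodable pairs \cite{vt}, and it was combined with isoperimetry in \cite{ul,akkn}. To obtain many candidates, we add the repeated convexity argument of the box theorem of Erd\H{o}s \cite{erdos}.

\begin{lemma}\label{lem:box}
Fix $K$, $q\ge16$, $L\ge1$, $0<\epsilon\le1$ and an integer $t\ge1$, and let $\gamma=2^{-t}/48$. Let $n$ be sufficiently large in terms of these parameters. Consider a scheme with $\Lavg\le L$. Let $m_0=0$ if $\Lmax<2^{t-1}$, and let $m_0=2^{1-t}LnK$ otherwise. Then for any signs and any random marked tuple, with tuple $X$, residue $U$ and $m$ marks,
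\begin{equation}\label{eq:box}
H(X)\le H(U)+\ex[m]\ln\frac q\epsilon-\gamma b\,(\ex[m]-m_0)+5\epsilon nK .
\end{equation}
\end{lemma}

\bproof
Fix a residue $u$, and hence $m$. Let $\cA$ be the set of the vectors $a$ of all marked tuples with residue $u$. Given $u$ and $a$, there are at most $L^K\le e^{\epsilon nK}$ tuples. So it suffices to show that
\[
\ln|\cA|\le m\ln(q/\epsilon)-\gamma b(m-m_0)+4\epsilon nK .
\]
Suppose not. Then \eqref{eq:lambda} gives
\[
1\ge\lambda(\cA)>e^{-\gamma b(m-m_0)+2\epsilon nK}.
\]
Therefore $m>m_0$ and $m=\Omega(n)$. Also, $\lambda(\cA)>\eta e^{\epsilon nK}$, where $\eta=e^{-\gamma bm+\epsilon nK}$.

\emph{Step 1: dividing the slots into blocks.}
For each $a\in\cA$, fix one marked tuple $x^a$ that realizes $u$ and $a$. At the cost of a factor $(n+1)^K$ in $\lambda(\cA)$, we may assume that each positive user $i$ has the same number $m_i$ of marks in all these tuples. Then $m_i\le n$ and $\sum_im_i=m$.

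Let $B=\sum_{s=1}^t2^{(s-t)/2}$, so that $B^2<11.7$. Put each slot independently into block $s$ with probability $\beta_s=2^{(s-t)/2}/B$. Call $a$ \emph{balanced} if, in $x^a$, every positive user $i$ has at least $\beta_sm_i-n^{2/3}$ marks in every block $s$. By Chebyshev's inequality, each $a$ is balanced with probability at least $1-Ktn^{-1/3}\ge\frac12$. So we can fix blocks for which the set $\cA_0$ of balanced vectors has $\lambda(\cA_0)\ge4\eta$.

\emph{Step 2: good pairs.}
For two count vectors $c$ and $c'$ on the cells of block $s$, let
\[
r(c,c')=\sum_vc(v)\,\mathbf 1\{u^+(v)+c'(v)>0\}.
\]
Call $(c,c')$ \emph{good} if both $r(c,c')$ and $r(c',c)$ are at most $r_s=2^{s+1}\gamma m$.

Draw $c$ and $c'$ independently from the marginal of $\lambda$ on this block. Since $q\ge16$,
\[
\ex[q^{c(v)/2}]\le(1-\epsilon/\sqrt q)^{-1}\le1+\epsilon/3 .
\]
Moreover, $\sum_v\pr(u^+(v)+c'(v)>0)\le2nK$. By independence, $\ex[q^{r(c,c')/2}]\le e^{\epsilon nK}$. By Markov's inequality, the probability that the pair is not good is at most
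\begin{equation}\label{eq:bad}
2e^{\epsilon nK}q^{-r_s/2}\le2\eta^{2^s}.
\end{equation}

\emph{Step 3: a box of good pairs.}
We choose good pairs $(c_s^0,c_s^1)$ for $s=1,\ldots,t$ in turn. Let $\cA_s$ be the set of the vectors $h$ on blocks $s+1,\ldots,t$ such that
\[
(c_1^{e_1},\ldots,c_s^{e_s},h)\in\cA_0\quad\text{for all }e\in\{0,1\}^s .
\]
We maintain $\lambda(\cA_s)\ge4\eta^{2^s}$, where $\lambda$ also denotes its marginals. This holds for $s=0$.

Suppose that it holds for $s-1$, and draw $(c_s^0,c_s^1)$ as in Step 2. By the Cauchy--Schwarz inequality,
\[
\ex[\lambda(\cA_s)]\ge\lambda(\cA_{s-1})^2\ge16\eta^{2^s}.
\]
By \eqref{eq:bad}, the pairs that are not good contribute at most $2\eta^{2^s}$ to this expectation. Hence some good pair maintains the bound. At $s=t$, the bound says that $a^e=(c_1^{e_1},\ldots,c_t^{e_t})$ lies in $\cA_0$ for every $e\in\{0,1\}^t$.

\emph{Step 4: counting the candidates.}
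Let $\bar e$ be the complement of $e$. Take the positive users from $x^{a^e}$ and the negative users from $x^{a^{\bar e}}$. The result is a stitching of
\[
z=u^++u^-+a^e+a^{\bar e},
\]
and this vector does not depend on $e$.

Say that a positive user \emph{passes} block $s$ at $e$ if, in $x^{a^e}$, it has a mark at a cell $v$ of block $s$ with $u^+(v)=c_s^{1-e_s}(v)=0$. If $e'_s\ne e_s$, then no positive user of $x^{a^{e'}}$ occupies such a cell. So if a user passes all blocks at $e$, its word at $e$ differs from its word at every other $e'$.

If a user fails block $s$ at $e$, then all its marks in that block are counted by $r(c_s^{e_s},c_s^{1-e_s})\le r_s$. Since $a^e$ is balanced, the sum of $m_i$ over the users that fail some block at $e$ is at most
\[
\sum_{s=1}^t\frac{r_s+Kn^{2/3}}{\beta_s}=\frac{B^2m}{24}+o(n)\le\frac m2 .
\]
Summing over $e$ yields $\sum_im_iL_i(z)\ge2^{t-1}m$. As $\sum_im_i=m>0$, we have $\Lmax\ge2^{t-1}$, so that $m_0=2^{1-t}LnK$. As $m_i\le n$, we also have $nKL\ge2^{t-1}m$. This contradicts $m>m_0$.
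\eproof

It remains to find random tuples with large entropy and many marks. We do this in two different ways.

\subsection{Any number of users}

The following lemma concerns a single slot. It shows that independent users cannot do much better than tags unless they often meet in pairs.

\begin{lemma}\label{lem:slot}
Suppose that $K$ users choose symbols independently from a set of $w$ symbols. Let $N(v)$ be the number of users who choose $v$, and let $\Pi$ be the number of symbols $v$ with $N(v)=2$. For any $d\ge8$,
\begin{align*}
H(N)\le{}&K\Big(\ln d-1+\frac8d\Big)+w\Big(\frac1d+\frac1{d^2-1}\Big)\\
&+32d(\ln d)^2\,\ex[\Pi].
\end{align*}
\end{lemma}

\bproof
Let $p_i$ be the law of user $i$, and let $s(v)=\sum_ip_i(v)$. If $s(v)\le\frac12$, let the \emph{owner} of $v$ be a user with the largest $p_i(v)$, and let $\mu(v)$ be this probability. Otherwise, $v$ has no owner and $\mu(v)=0$. Let $\alpha(v)=s(v)-\mu(v)$.

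Let $Y_i$ be the symbol of user $i$ if that user owns it, and $*$ otherwise. Let $N'(v)$ count the users at $v$ other than its owner. These variables determine $N$. Applying \eqref{eq:tangent} with $y_0=8/d$ to each $\pr(Y_i=*)$ gives
\[
\sum_iH(Y_i)\le\frac{8K}d+\sum_v\Big[\mu(v)\ln\frac1{\mu(v)}+\alpha(v)\Big(\ln\frac d8-1\Big)\Big].
\]
By \eqref{eq:gibbs} with weights $\zeta^k$,
\[
H(N'(v))\le\alpha(v)\ln(1/\zeta)-\ln(1-\zeta).
\]
We take $\zeta=d^{-2}$ if $v$ has an owner, and $\zeta=\frac12$ otherwise. Add these bounds, and subtract $8K/d$ and $K(\ln d-1)=\sum_vs(v)(\ln d-1)$. A symbol without an owner then contributes $\ln2-s(v)\ln4\le0$. Dropping the argument $v$, a symbol with an owner contributes at most
\begin{equation}\label{eq:owned}
\mu\ln\frac e{d\mu}+2\alpha\ln d+\frac1{d^2-1}.
\end{equation}
The first term increases up to $\mu=1/d$, where it attains its maximum $1/d$. If $s\le1/(4d\ln d)$, then each of the first two terms is at most $1/(2d)$, because $4\ln d>8$. Otherwise,
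\begin{align*}
\pr(N(v)=2)&\ge\frac{1-s}2\Big(s^2-\sum_ip_i(v)^2\Big)\\
&\ge\frac{s\alpha}4\ge\frac\alpha{16d\ln d}.
\end{align*}
In both cases, \eqref{eq:owned} is at most $\frac1d+\frac1{d^2-1}+32d(\ln d)^2\,\pr(N(v)=2)$. Summing over $v$ completes the proof.
\eproof

With $d=q$, the lemma only gives meetings at a rate of order $1/q$. We therefore first shrink the alphabet to a constant number of symbols per user, by planting the tuple in a random set of cells. A similar planting is used in the proof of the spread lemma in \cite{mnsz}.

\begin{theorem}\label{the:avg}
There is an absolute constant $c_0>0$ such that the following holds for all $K$, $q$ and $0<g\le1$. If $\Gavg(L)>g$, then
\[
L\ge c_0\,\frac{g^4}{\ln^4(22/g)}\;b .
\]
\end{theorem}

\bproof
Let $d=22/g$. If $q\le d$, the claim follows from $L\ge1$. So assume that $\theta=d/q<1$. Take a scheme with $\Lavg\le L$, saving at least $g$ and a sufficiently large $n$.

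Let $\Delta(x)$ be the number of cells occupied by a tuple $x$. Draw $X$ with probability $\theta^{\Delta(x)}/\Xi$, where $\Xi$ is the normalizing constant. Since $\Delta\le nK$,
\begin{equation}\label{eq:xi}
\ln\Xi\ge nK(b+g+\ln\theta)=nK(\ln d+g),
\end{equation}
and therefore
\begin{equation}\label{eq:HX}
H(X)=\ln\Xi+\ex[\Delta]\ln(q/d)\ge b\,\ex[\Delta].
\end{equation}

Let $W$ contain the cells occupied by $X$, and every other cell independently with probability $\theta$. Then $\ex|W|\le nK(d+1)$. Let $P_\theta(S)=\theta^{|S|}(1-\theta)^{nQ-|S|}$. The joint law is
\[
\pr(X=x,W=S)=\frac{P_\theta(S)}\Xi\prod_i\mathbf 1\{x_i\subseteq S\}.
\]
Given $W=S$, the users are thus independent, and $X$ is uniform on $\Xi\,\pr(W=S)/P_\theta(S)$ tuples. Since relative entropy is nonnegative, $H(X|W)\ge\ln\Xi$.

On the other hand, $H(X|W)\le H(z(X)|W)+K\ln L$. Let $\Pi$ now be the total number of cells occupied by exactly two users. Applying Lemma \ref{lem:slot} to every slot, given $W$, yields
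\begin{align*}
H(X|W)\le{}&nK\Big(\ln d+\frac9d+\frac1{d-1}\Big)\\
&+32d(\ln d)^2\,\ex[\Pi]+K\ln L .
\end{align*}
Note that $\frac9d+\frac1{d-1}<\frac{11}d=\frac g2$. Comparing with \eqref{eq:xi}, we have for large $n$ that
\[
\ex[\Pi]\ge\phi nK,\qquad\text{where }\phi=\frac{g^2}{1408\ln^2(22/g)}.
\]

Mark each of these $\Pi$ cells whose two users have opposite signs. By averaging over random signs, we can fix signs with $\ex[m]\ge\phi nK/2$. The residue $U$ is nonzero on exactly $\Delta-m$ cells. Apply \eqref{eq:gibbs} to its value at each cell, with weight $1$ for $(0,0)$ and weight $2^{-k-k'}/q$ for any other $(k,k')$. The weights sum to $1+3/q$, so
\[
H(U)\le b\,\ex[\Delta-m]+(3+\ln2)nK .
\]
Together with \eqref{eq:HX}, Lemma \ref{lem:box} with $\epsilon=1$ gives
\[
\gamma b\,(\ex[m]-m_0)\le9nK .
\]
Choose $t$ with $8L/\phi\le2^t<16L/\phi$. Then $m_0\le\phi nK/4$ and $\gamma>\phi/(768L)$. It follows that $L\ge\phi^2b/27648$.
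\eproof

By Theorems \ref{the:random} and \ref{the:avg}, the optimal worst-case size of the candidate set for a saving above $g\in(0,g_K)$ lies between
\[
\frac{c_0\,g^4}{\ln^4(22/g)}\,Kb\qquad\text{and}\qquad\frac{K(b+2)}{g_K-g}.
\]
For $g=0$, tags give a candidate set of size $K$.

\subsection{A fixed number of users}

To match Theorem \ref{the:borrow}, we cannot afford the error term $9nK$ of the last proof. We now create the marks one slot at a time, as in Marton's coupling \cite{marton}. We also allow an erasure symbol $*$, which will let us measure a codebook against its own erased versions.

\begin{lemma}\label{lem:couple}
Let $p_1,\ldots,p_K$ be laws on $[Q]\cup\{*\}$, and let $0<\epsilon\le1$. There are a random vector $Y$ with $Y_i\sim p_i$ and a random set $P$ of disjoint pairs of users, such that $Y_i=Y_k\ne*$ for all $\{i,k\}\in P$ and, with $\rho=\ex|P|$,

\noindent (i) $\sum_iH(Y_i)-H(Y)\le\rho\ln(Q/\epsilon)+\epsilon K$,

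\noindent (ii) $\sum_i[H(p_i)+p_i(*)\ln(\epsilon q)]\le K(b+2\epsilon)+8\rho\ln(K/\epsilon)$.
\end{lemma}

\bproof
For each $v\in[Q]$, order the users by decreasing $p_i(v)$, and call the first one the owner of $v$. Let $\alpha$ be the sum of $p_i(v)$ over all $v\in[Q]$ and all users $i$ that do not own $v$.

Each user independently becomes a \emph{leader} or a \emph{follower} with probability $\frac12$. The leaders draw $Y_i\sim p_i$ independently. A leader that draws a symbol $v\in[Q]$ which it does not own offers $v$ to the user just before it in the order for $v$. A follower with offers accepts the one from the leader of smallest index, copies its symbol, and is paired with that leader.

Condition on the roles. Let $f_k(v)$ be the probability that follower $k$ accepts $v$, and let $\rho_k=\sum_vf_k(v)$. Only the user just after $k$ in the order for $v$ can offer $v$ to $k$, so $f_k(v)\le p_k(v)$. A follower without an offer draws independently from $p'_k=(p_k-f_k)/(1-\rho_k)$. Then $Y_k\sim p_k$.

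The offers to follower $k$ come from independent leaders, and their expected number $o_k$ is at most $\sum_vp_k(v)\le1$. Hence $\rho_k\ge1-e^{-o_k}\ge o_k/2$. The average of $\sum_ko_k$ over the roles is $\alpha/4$, so $\rho\ge\alpha/8$.

(i) Given the roles and the symbols of the leaders, the followers are independent. For fixed roles, follower $k$ has conditional entropy $(1-\rho_k)H(p'_k)$. Also, $H(p_k)$ is at most the joint entropy of $Y_k$ and the indicator that $k$ is paired. Since $(1-\rho_k)\ln\frac1{1-\rho_k}\le\rho_k$, we have
\begin{align*}
H(p_k)-(1-\rho_k)H(p'_k)&\le\sum_{v\in[Q]}f_k(v)\ln\frac e{f_k(v)}\\
&\le\rho_k\ln(Q/\epsilon)+\epsilon ,
\end{align*}
where the last step is \eqref{eq:tangent} with $y_0=\epsilon/Q$. Sum over the followers, average over the roles, and use $H(Y)\ge H(Y|\text{roles})$.

(ii) Suppose that user $i$ owns $q_i$ symbols. Apply \eqref{eq:gibbs} to $p_i$, with weight $1$ on these symbols, $\epsilon q$ on $*$, and $\epsilon/K$ on every other symbol. The left side of (ii) is then at most
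\[
\sum_i\ln(q_i+2\epsilon q)+\alpha\ln(K/\epsilon).
\]
Now use $\sum_iq_i=Kq$, the concavity of the logarithm, and $\alpha\le8\rho$.
\eproof

\begin{theorem}\label{the:max}
For all $K$, $q$ and $L\ge1$,
\[
\Gmax(L)\le12K^{3/4}\exp\Big(-\frac b{4608L}\Big).
\]
\end{theorem}

\bproof
Let $\epsilon=K^{3/4}e^{-b/(4608L)}$. If $\epsilon>1$, the claim follows from Proposition \ref{prop:count}. So assume that $\epsilon\le1$, which implies $q\ge16$. Take a scheme with $\Lmax\le L$, saving $g$ and a sufficiently large $n$.

Let $X_i$ be uniform on $\cC_i$. An \emph{erased copy} of $X_i$ is obtained by replacing a random set of its symbols by $*$. This set may depend on $X_i$ in any way. Let $\Phi_i$ be the maximum, over all erased copies $Y_i$, of
\[
H(Y_i)+\ex[\text{number of erasures in }Y_i]\cdot\ln(\epsilon q).
\]
The maximum is attained by compactness. Fix a maximizing joint law of $(X_i,Y_i)$ for each user.

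Generate $Y=(Y_1,\ldots,Y_K)$ slot by slot. In each slot, use Lemma \ref{lem:couple}, where $p_i$ is the conditional law of the next symbol of $Y_i$ given its own earlier symbols. Then each $Y_i$ has its prescribed law. Let $\rho$ now be the expected total number of pairs in all slots. By the chain rule and Lemma \ref{lem:couple}(ii),
\begin{equation}\label{eq:phi}
\sum_i\Phi_i\le nK(b+2\epsilon)+8\rho\ln(K/\epsilon).
\end{equation}

Next, draw each $X_i$ independently from its conditional law given $Y_i$. The quantity $\sum_iH(X_i)-H(X)$ is the relative entropy between the law of $X$ and the product of its marginals. By data processing, it is at most $\sum_iH(Y_i)-H(Y)$. So the chain rule and Lemma \ref{lem:couple}(i) give
\begin{equation}\label{eq:lower}
H(X)\ge nK(b+g)-\rho\ln(Q/\epsilon)-\epsilon nK .
\end{equation}

Paired users send the same symbol in $X$. Mark the pairs with opposite signs, and fix signs with $\ex[m]\ge\rho/2$. Let $X'_i$ be $X_i$ with an erasure in every slot in which user $i$ is paired, whether or not the pair is marked. Each $X'_i$ is an erased copy of $X_i$, and the expected total number of erasures is $2\rho$. By the definition of $\Phi_i$,
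\[
\sum_iH(X'_i)\le\sum_i\Phi_i-2\rho\ln(\epsilon q).
\]
The residue $U$ is determined by the words $X'_i$ and two count vectors on the cells, one for the pairs of positive users and one for the pairs of negative users. By \eqref{eq:gibbs} and \eqref{eq:lambda}, these two vectors have total entropy at most $(\rho-\ex[m])\ln(q/\epsilon)+4\epsilon nK$.

Choose $t$ with $L<2^{t-1}\le2L$. Then $m_0=0$ and $\gamma\ge1/(192L)$ in Lemma \ref{lem:box}, and \eqref{eq:box} yields
\begin{align}
H(X)\le{}&\sum_i\Phi_i-2\rho\ln(\epsilon q)+\rho\ln\frac q\epsilon\nonumber\\
&-\frac{\rho b}{384L}+9\epsilon nK .\label{eq:upper}
\end{align}
Combining \eqref{eq:phi}, \eqref{eq:lower} and \eqref{eq:upper}, we obtain
\[
nKg\le12\epsilon nK+\rho\Big(9\ln K+12\ln\frac1\epsilon-\frac b{384L}\Big).
\]
The bracket is zero by the choice of $\epsilon$. Thus $g\le12\epsilon$.
\eproof

By Theorems \ref{the:borrow} and \ref{the:max}, for every integer $L\ge1$,
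\[
\tfrac18\,e^{-b/L}\le\Gmax(L)\le12K^{3/4}e^{-b/(4608L)} .
\]
For fixed $K$, this gives $\Gmax(L)=\exp(-\Theta(b/L))$ as $b/L\to\infty$. We do not know the exact constant in the exponent, nor whether the factor $K^{3/4}$ can be removed.

As an example, take $K=300$ and a candidate set of size $10K$, as in \cite{lcc}, and let $q=2^7$. Tags cost $8.23$ parity bits per sub-block, and the counting limit is about $6.8$ bits. For long codewords, Theorem \ref{the:random} gives a common codebook with $7.8$ parity bits per sub-block that never has more than $10K$ candidates. Theorem \ref{the:avg} shows that, for this size of the candidate set, the optimal cost returns to $8.23$ bits as the sub-blocks grow. We have not optimized the constants in the converse bounds, and they are not numerically informative at practical sub-block lengths.

\end{document}
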